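# Maxima of Cardinalities and the Limits of Implicit Ranking Constructors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit rankings, introduced by Lotan and Shoham, are first-order formulas that certify the decrease of a ranking function without defining it. Over finite domains, their constructors can stand in for cardinalities, sums and lexicographic tuples. We show that they cannot stand in for the maximum of two cardinalities. A broadcast protocol with four local states has such a ranking function, yet no composition of the constructors ranks it. This holds even with arbitrary permutations and arbitrary immutable auxiliary predicates, provided no mutable ghost state is added.

We then consider fan-in free difference-constraint programs whose counters are the sizes of sets with exchangeable elements. The constructors succeed exactly when the program has a lexicographic linear ranking function. With one new constructor, they succeed exactly when it terminates. The proof shows that every terminating fan-in free program with $r$ natural-number counters is ranked, at each location, by a maximum of at most $r!$ lexicographic linear tuples. This answers a question of Ben-Amram, Genaim, Ouaknine and Worrell. Once fan-in is allowed, no recursively enumerable family of implicit rankings over the systems' own signatures is complete.

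## 1 Introduction

Ranking functions for parameterized systems often count machines or messages, and first-order logic cannot count. Lotan and Shoham [19] get around this by describing only how a rank changes. An *implicit ranking* is a pair of two-state formulas, one implying that some rank is conserved and the other that it is reduced. They give a library of constructors for such pairs, and its compositions suffice for Dijkstra's self-stabilizing protocols.

We ask how much this library can prove and how much is gained by extending it. Running time gives no answer, because the constructors already describe ranks of exponential height. The inability of first-order logic to count gives no immediate answer either, because the permuted-pointwise constructor handles ranks that no formula defines.

The obstacle we find is the maximum. Every composition of the constructors is witnessed by a weighted sum of polynomially many constant-depth formulas. On a suitable part of the state space such a sum is a low-degree polynomial, and a low-degree polynomial cannot follow the corner of a maximum. For a standard class of counter programs, we turn this observation into an exact characterization.

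All results on implicit rankings concern finite domains. The lower bounds concern the systems as given, without added history or prophecy variables.

*Contributions.*

- We give a four-state broadcast protocol that the constructors of [19] cannot rank. Richer classes of permutations, an extension mentioned in [19], do not help. Neither do immutable auxiliary predicates such as arithmetic (Section 4).
- For fan-in free difference-constraint programs run on sets with exchangeable elements, we prove that the constructors are exactly as strong as lexicographic linear ranking functions (Section 5).
- We add a constructor for maxima and prove completeness for these programs. This also gives the closed form for ranking functions requested in [6, Open Problem 6]. With fan-in, no effective library over the systems' signatures is complete (Section 6).

Section 2 presents two examples, Section 3 fixes definitions, and Section 7 discusses earlier work. The main text gives the idea of each proof, and the appendices give the proofs in full.

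## 2 Motivating Examples

**Example 1 (Speculation).** Each of $n$ machines is in state *idle*, *run*, *left* or *right*. Initially an arbitrary set of machines is running and the others are idle. A job may be executed speculatively under both outcomes of a pending decision. There are four kinds of steps.

```
fork:     a running machine and an idle machine become left and right,
          in either order
crash:    a left or right machine becomes idle
resolve:  all left machines become running and all right machines
          become idle, or the other way around
finish:   a running machine becomes idle
```

We wish to prove that every execution has finitely many finish steps. The function
$$\mu=\max(\#\mathit{run}+\#\mathit{left},\ \#\mathit{run}+\#\mathit{right})$$
never increases, and it decreases at each finish step.

The constructors can track each of the two cardinalities. However, a resolve step overwrites one with the other, so either one may grow, and so may their sum. Theorem 2 shows that no other use of the constructors works.

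**Example 2.** The same difficulty appears in a loop over two natural numbers that repeatedly performs one of
$$e_1:\ x'\le x-1,\ y'\le x-1\qquad\qquad e_2:\ x'\le y-1,\ y'\le y-1 .$$
It is ranked by $\max(x,y)$. When $x$ and $y$ are positions in an ordered domain, a formula can select the larger one. When they are sizes of sets, no formula can. Section 5 determines which programs of this kind the constructors handle.

## 3 Preliminaries

*Implicit Rankings.* An implicit ranking for finite domains [19] is a pair $(\varphi_\le,\varphi_<)$ of first-order formulas. They compare a new state with an old one, each with values for a tuple of parameters. For every finite domain there must be a function $f$ into a well-founded order such that $\varphi_\le$ implies $f(\text{new})\le f(\text{old})$ and $\varphi_<$ implies $f(\text{new})<f(\text{old})$. We say that the ranking is *conserved* or *reduced*, respectively. It is *closed* if it has no parameters. As in [19], enumerated sorts of fixed size may be added.

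We recall the nine constructors. Those that take a formula $\ell$ also assert that $\ell$ defines the same strict partial order on tuples in both states.

- $\mathrm{Bin}(\alpha)$ is conserved unless $\alpha$ changes from false to true. It is reduced if $\alpha$ changes from true to false.
- $\mathrm{Pos}(\vec t,\ell)$ compares the new and old values of $\vec t$ by $\ell$.
- $\mathrm{PW}(\mathrm{Rk}^1,\dots,\mathrm{Rk}^m)$ is conserved if all arguments are. It is reduced if, in addition, one is reduced.
- $\mathrm{Lex}(\mathrm{Rk}^1,\dots,\mathrm{Rk}^m)$ is reduced if some argument is reduced and the earlier ones are conserved. It is conserved if it is reduced or all arguments are conserved.
- $\mathrm{DomPerm}(\mathrm{Rk},\vec y,k)$ is conserved if there is a product $\sigma$ of $k$ disjoint, possibly trivial, transpositions such that Rk is conserved from old $\sigma(\vec y)$ to new $\vec y$ for all $\vec y$. It is reduced if, in addition, one of these comparisons is a reduction. DomPW is the case $k=0$.
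- $\mathrm{DomLex}(\mathrm{Rk},\vec y,\ell)$ is conserved if, for each $\vec y$, Rk is conserved at $\vec y$ or reduced at an $\ell$-smaller tuple. It is reduced if, in addition, Rk is reduced somewhere.
- In Lin, each state selects the first of $m$ rankings whose guard holds. In DomLin, each state selects the $\ell$-least tuple satisfying a guard, as the parameter of a given ranking. Both selections must exist. A smaller new selection is a reduction, and for equal selections the selected ranking decides.

*Ranking a System.* Our systems have *marked* steps, such as finish in Example 1. A closed ranking *ranks* a system if, on every finite domain, all reachable steps conserve it and all reachable marked steps reduce it. Then no trace over a finite domain has infinitely many marked steps.

This is what the proof rule of [19, Section 4.1] requires for the property $\Box\Diamond\mathit{fair}\to\Diamond\mathit{false}$, with the strongest invariant granted for free. To match that rule literally, add stuttering steps and a freely updated flag *fair* that determines whether the next step is marked. The flag does not affect our results. Our rankings ignore it, and in the lower bounds one evaluates ranks at states where it is off.

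*Difference Programs.* A *program* $P$ has counters $x_1,\dots,x_r$ and a finite directed multigraph of locations. Each edge carries finitely many constraints $x_i'\le x_j+c$ with $c\in\mathbb Z$. A *step* $(q,x)\to(q',x')$ follows an edge from $q$ to $q'$ whose constraints hold for $x,x'\in\mathbb Z^r$. The program *terminates* if there is no infinite sequence of steps within $\mathbb N^r$. These are the programs of size-change analysis with difference constraints, or δSCT [4].

A program is *fan-in free* if each edge has at most one constraint for each $x_i'$. We then write the constraints as $x_i'\le x_{\pi(i)}+c_i$, where $\pi$ is a partial map on the counters.

*Lexicographic Linear Ranking Functions.* A *linear function* $L$ assigns to each location $q$ a form $L_q(x)=\sum_i w_{q,i}x_i+b_q$ with coefficients in $\mathbb N$. It *conserves* an edge if $L_{q'}(x')\le L_q(x)$ for all steps along that edge. It *reduces* the edge if the inequality is always strict. Since steps range over $\mathbb Z^r$, a fan-in free edge is conserved exactly when
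$$w_{q',i}=0\ \ (i\notin\operatorname{dom}\pi),\qquad w_{q,j}=\sum_{\pi(i)=j}w_{q',i},\qquad b_{q'}+\sum_{i\in\operatorname{dom}\pi} w_{q',i}c_i\le b_q .\tag{1}$$
It is reduced exactly when, moreover, the last inequality is strict.

An *LLRF* is a sequence of linear functions such that each edge is reduced by one of them and conserved by all earlier ones. Its existence can be decided in polynomial time by repeatedly solving (1) and deleting reduced edges, as in [2].

## 4 A Lower Bound for the Constructors

We prove the lower bounds for a larger class than that of [19].

**Definition 1.** An *extended ranking* is a composition of the nine constructors with two liberties. First, DomPerm may use any bijection $\sigma$, although the result need not be first-order. Second, formulas may use additional immutable symbols, whose interpretation is chosen freely for each domain size.

Encode a state on $n$ elements by the truth values of its atomic facts. A *weighted count* is a function $\sum_j w_jg_j$ of the state, where the $w_j$ are real constants and the $g_j$ are unbounded fan-in AND/OR formulas over literals. Its *depth* is the largest depth of a $g_j$, and its *size* is their total size. The weights are unrestricted.

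**Theorem 1.** *For every closed extended ranking there are weighted counts $F_n$, of constant depth and size $n^{O(1)}$, with the following property on domains of size $n$. Conservation implies $F_n(\text{new})\le F_n(\text{old})$, and reduction implies $F_n(\text{new})<F_n(\text{old})$.*

The proof refines the arithmetic interpretation in [19, Appendix D]. The delicate case is DomLex, whose order may depend on the state, while our weights may not. The position of a tuple in an order cannot be computed in constant depth. We use instead order-preserving labels from a polynomial range, which can.

**Theorem 2.** *No extended ranking ranks the protocol of Example 1. More precisely, fix $d\ge2$. Suppose that a weighted count of depth $d$ on $n$ machines never increases along a reachable step and decreases along every reachable finish step. Then its size is $2^{\Omega(n^{1/d})}$.*

States with the same value of $\mu\le n/2$ can reach one another, so on these states any rank is an increasing function of $\mu$. As right machines are added, the rank stays constant until they outnumber the left ones. We place this corner in a subcube on which all the $g_j$ have low degree. Both theorems are proved in Appendix A.

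## 5 The Power of the Constructors on Cardinalities

To run a program on cardinalities, we store each counter as a set and let the elements be exchanged.

**Definition 2.** A state of the first-order system $\mathcal T(P)$ consists of a location and unary relations $A_1,\dots,A_r$. The domain has an immutable linear order with least element $\mathsf{bot}$. All states are initial, and there are two kinds of steps.

- An *edge step* is marked and follows an edge of $P$. A constraint $x_i'\le x_j+c$ with $c\ge0$ requires $|A_i'\setminus A_j|\le c$. One with $c<0$ requires $A_i'\subseteq A_j$ and $|A_j\setminus A_i'|\ge -c$.
- An *exchange step* is unmarked and keeps the location. Each $A_i$ either stays unchanged or trades one member for one non-member.

The program terminates exactly when no finite-domain trace of $\mathcal T(P)$ has infinitely many marked steps (Claim 2).

**Theorem 3.** *For a fan-in free program $P$, the following are equivalent.*

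1. *Some $\mathrm{Lex}(\mathrm{DomPerm}(\mathrm{Bin}),\dots,\mathrm{DomPerm}(\mathrm{Bin}))$, built from the constructors of [19] and quantifier-free formulas, ranks $\mathcal T(P)$.*
2. *Some extended ranking ranks $\mathcal T(P)$.*
3. *$P$ has an LLRF.*

On these systems, therefore, nothing is gained from deeper nesting, DomLex, arbitrary permutations or immutable predicates. Whether the constructors apply can be decided in polynomial time.

The main implication is from 2 to 3 (Appendix C). Restricting and averaging $F_n$ gives polynomials of fixed degree that rank $P$ on arbitrarily large boxes. A limit of these polynomials can depend only on counters that the edges permute. For such counters, linear programming duality yields either a linear function or a cycle.

**Example 3.** In Example 2, condition (1) forces the coefficient of $y$ to vanish for $e_1$ and that of $x$ to vanish for $e_2$. So there is no LLRF, and no extended ranking ranks the corresponding system on two sets.

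## 6 A Constructor for Maxima

To show that a maximum decreases, it suffices to bound every new candidate by some old one. Unlike in DomPerm, one old candidate may be used several times.

**Constructor 1.** *The domain-maximum constructor takes an implicit ranking $\mathrm{Rk}^\circ=(\varphi^\circ_\le,\varphi^\circ_<)$ with parameters $\vec y\cdot\vec z$. It yields $\mathrm{DomMax}(\mathrm{Rk}^\circ,\vec y)$, with parameters $\vec z$, given by*
$$\varphi_\le=\forall\vec y_0\,\exists\vec y_1.\ \varphi^\circ_\le(\vec y_0\cdot\vec z_0,\ \vec y_1\cdot\vec z_1),\qquad \varphi_<=\forall\vec y_0\,\exists\vec y_1.\ \varphi^\circ_<(\vec y_0\cdot\vec z_0,\ \vec y_1\cdot\vec z_1),$$
*where index $0$ refers to the new state and index $1$ to the old one.*

The constructor is sound for finite domains. There, a ranking function $f^\circ$ for $\mathrm{Rk}^\circ$ has finite image, so we may take its values in $\mathbb N$. Then $\max_{\vec y}f^\circ$ is a ranking function for the result.

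**Example 4.** In Example 1, let $a$ range over $\{\mathit{left},\mathit{right}\}$, and let $\alpha(y,a)$ say that machine $y$ is running or in state $a$. Then $\mathrm{DomMax}(\mathrm{DomPerm}(\mathrm{Bin}(\alpha),y,1),a)$ ranks the protocol. A fork changes each of the two sets by at most a transposition. A crash shrinks one set and a finish shrinks both. After a resolve, both sets equal one of the old sets.

**Theorem 4.** *For a fan-in free program $P$ with $r$ counters, the following are equivalent.*

1. *$P$ terminates.*
2. *Every step of $P$ decreases a function of the form*
$$f(q,x)=\max_{1\le a\le r!}\ \big\langle L^1_{q,a}(x),\dots,L^\nu_{q,a}(x)\big\rangle ,$$
*where the $L^j_{q,a}$ are affine forms with coefficients in $\mathbb N$ and tuples are ordered lexicographically.*
3. *Some $\mathrm{DomMax}(\mathrm{Lex}(\mathrm{DomPerm}(\mathrm{Bin}),\dots,\mathrm{DomPerm}(\mathrm{Bin})))$, with the maximum over an enumerated sort, ranks $\mathcal T(P)$.*

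The proof (Appendix D) splits each location into copies, each of which guesses the counters that will still matter in the future. At most $r!$ copies suffice for the resulting program to have an LLRF, and we take the maximum over the copies.

Fan-in freedom cannot be dropped, whichever constructors are added.

**Theorem 5.** *Let $\mathcal L$ be a recursively enumerable set of closed first-order implicit rankings for finite domains. There is a terminating program $P$, possibly with fan-in, such that no member of $\mathcal L$ over the signature of $\mathcal T(P)$ and enumerated sorts ranks $\mathcal T(P)$.*

Checking a candidate ranking for $\mathcal T(P)$ is decidable, whereas the terminating programs are not recursively enumerable (Appendix E).

## 7 Related Work and Concluding Remarks

The closest work is [19], which proves the constructors sound and demonstrates their power on examples. Our encoding of linear functions follows its encoding of weighted cardinalities. Lotan, Elad, Padon and Shoham [18] extend the constructors to infinite domains and add timers. Timers are prophecy variables, so our lower bounds do not cover them. Indeed, the guess in Theorem 4 can be read as a finite-valued prophecy variable in the sense of [1].

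For ordinary size-change termination, where all offsets are $0$ or $-1$, Lee [17] obtained ranking functions built from minima, maxima and tuples. Ben-Amram and Lee [7] obtained singly exponential expressions in the fan-in free case. Our use of sets of counters is related to their thread preservers and set-valued tuples. Ben-Amram [4] proved δSCT decidable without fan-in and undecidable in general. The survey [6] asks for a closed form of global ranking functions for fan-in free δSCT. Theorem 4 supplies one for arbitrary integer offsets. The $\forall\exists$ comparison in DomMax is the usual max order of size-change analysis [5].

Several proofs adapt known techniques. The argument with circulations in Claim 4 is standard for vector addition systems [15, 21]. The degree arguments combine random restrictions [14] with symmetrization [20], in the tradition of lower bounds for a threshold of constant-depth circuits [3]. The labels in Claim 1 are a loose form of padded sorting [12]. Theorem 5 is a short consequence of Krob's undecidability theorem [16].

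We do not know an exact description of the programs with fan-in that the constructors handle, with or without DomMax.

## References

1. M. Abadi, L. Lamport. The existence of refinement mappings. *Theor. Comput. Sci.* 82, 1991.
2. C. Alias, A. Darte, P. Feautrier, L. Gonnord. Multi-dimensional rankings, program termination, and complexity bounds of flowchart programs. SAS 2010.
3. J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica* 14, 1994.
4. A. M. Ben-Amram. Size-change termination with difference constraints. *ACM TOPLAS* 30, 2008.
5. A. M. Ben-Amram, M. Codish. A SAT-based approach to size change termination with global ranking functions. TACAS 2008.
6. A. M. Ben-Amram, S. Genaim, J. Ouaknine, J. Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752.
7. A. M. Ben-Amram, C. S. Lee. Ranking functions for size-change termination II. *Log. Methods Comput. Sci.* 5, 2009.
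8. J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960.
9. T. Cormen, C. Leiserson, R. Rivest, C. Stein. *Introduction to Algorithms*, 3rd ed., Section 12.4. MIT Press, 2009.
10. L. Daviaud, P. Guillon, G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. arXiv:1612.02647.
11. R. Fagin, M. Klawe, N. Pippenger, L. Stockmeyer. Bounded-depth, polynomial-size circuits for symmetric functions. *Theor. Comput. Sci.* 36, 1985.
12. T. Hagerup, R. Raman. Waste makes haste: tight bounds for loose parallel sorting. FOCS 1992.
13. P. Harsha, T. Molli, A. Shankar. Criticality of AC⁰-formulae. CCC 2023. arXiv:2212.08397.
14. J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.
15. S. R. Kosaraju, G. Sullivan. Detecting cycles in dynamic graphs in polynomial time. STOC 1988.
16. D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. ICALP 1992.
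17. C. S. Lee. Ranking functions for size-change termination. *ACM TOPLAS* 31, 2009.
18. R. Lotan, N. Elad, O. Padon, S. Shoham. Verifying first-order temporal properties of infinite-state systems via timers and rankings. arXiv:2601.13325.
19. R. Lotan, S. Shoham. Implicit rankings for verifying liveness properties in first-order logic. arXiv:2412.13996.
20. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
21. F. Zuleger. Ranking functions for vector addition systems. arXiv:1710.10292.

## A Proofs of Theorems 1 and 2

A fixed first-order formula, with values for its free variables and immutable symbols, translates into a constant-depth formula of polynomial size. So does a constant-depth circuit of polynomial size. We also use three published facts.

- **(F1)** [11] Whether at least $j$ of $N$ bits are set can be computed in constant depth and size $N^{O(1)}$, for $j=O(\log N)$.
- **(F2)** [9] Inserting $N$ distinct keys in random order into a binary search tree gives expected height $O(\log N)$.
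- **(F3)** [13, Corollary 1.2] A *$p$-restriction* independently leaves each variable free with probability $p$ and otherwise fixes it uniformly. For each $d\ge2$ there is $\kappa\ge1$ with the following property. After a $p$-restriction, a formula of depth at most $d$ and size at most $M$, where $M\ge2$, has real degree at least $t$ with probability at most $(\kappa p\log^{d-1}M)^t$.

**Claim 1.** *Circuits of constant depth and size $N^{O(1)}$ compute, from the matrix of a strict partial order $\prec$ on $N$ elements, labels $\lambda(u)\in\{0,\dots,\Lambda\}$ such that $u\prec v$ implies $\lambda(u)<\lambda(v)$. Here $\Lambda=N^{O(1)}$.*

*Proof.* Compare the characteristic vectors of the sets $\{w:w\preceq u\}$ lexicographically. This extends $\prec$ to a linear order in constant depth, so assume that $\prec$ is linear.

An insertion order determines a binary search tree. In it, $v$ is an ancestor of $u$ exactly when $v$ is inserted first among the elements of the closed interval between them. For a fixed insertion order, this can be tested in constant depth.

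By (F2) and Markov's inequality, for some $H=O(\log N)$ a random insertion order gives height below $H$ with probability at least $1/2$. Since $N!\,2^{-N^2}<1$, some list of $N^2$ insertion orders contains such an order for every linear order $\prec$. Build this list into the circuit.

By (F1), the circuit can select the first tree in which every node has fewer than $H$ proper ancestors, and it can compute all depths in that tree. It can therefore write the path from the root to $u$, with digit $0$ for left and $2$ for right, padded with $1$s to length $H$. Read in base $3$, these words preserve the order and are below $3^H$. ∎

On inputs that are not strict partial orders, we let all labels be $0$.

*Proof of Theorem 1.* By induction on the ranking, we construct a weighted count $f$ for each value of the parameters. Its weights are in $\mathbb N$, conservation implies $\le$, and reduction implies $<$. Let $f_i$ or $f^\circ$ be the functions of the arguments, and let $B$ be an integer exceeding all their values on the given domain. Let $u,v$ range over the $N$ relevant tuples, and write $[\cdot]$ for truth values.

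| Constructor | Function $f$ |
|---|---|
| Bin | $[\alpha]$ |
| Pos | $\sum_u[\ell(u,\vec t)]$ |
| PW | $\sum_i f_i$ |
| Lex | $\sum_i B^{m-i}f_i$ |
| DomPW, DomPerm | $\sum_u f^\circ(u)$ |
| Lin | $\sum_i[i\text{ selected}]\,(iB+f_i)$ |
| DomLin | $\sum_u[u\text{ selected}]\,\big(B\sum_v[\ell(v,u)]+f^\circ(u)\big)$ |
| DomLex | $\sum_u\sum_{j\le\Lambda}(NB)^{\Lambda-j}\,[\lambda(u)=j]\,f^\circ(u)$ |

In the last row, $\lambda$ is the labeling that Claim 1 computes from $\ell$. Multiplying a weighted count by a truth value adds a conjunct to each of its formulas. So each row adds constant depth and increases the size polynomially.

For Pos and DomLin, an $\ell$-smaller tuple has strictly fewer predecessors. For Lex, Lin and DomLin, the choice of $B$ lets the more significant term decide. For DomPerm, a sum is invariant under every bijection. Bin and PW are immediate.

Suppose that DomLex is conserved. Both states have the same order, and hence the same labels. If no tuple is reduced, then all are conserved and $f$ does not increase. Otherwise, let $j$ be the least label of a reduced tuple. Every tuple with label at most $j$ is conserved, since it has no reduced predecessor. So the contribution of these tuples falls by at least $(NB)^{\Lambda-j}$. The other tuples add at most $N(B-1)(NB)^{\Lambda-j-1}$, which is less. Thus $f$ decreases, and this case also covers reduction. ∎

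*Proof of Theorem 2.* By Theorem 1, it suffices to prove the size bound. Let $F$ be such a weighted count, and let $M$ be the larger of its size and $n$.

Call a state *plain* if all machines are idle or running. We make three observations.

- Every state reaches a plain state with the same $\mu$, by resolving in favor of the larger side.
- Plain states with the same $\mu$ reach one another. A fork followed by a resolve moves a job to any idle machine.
- Every state $s$ with $\mu(s)\le n/2$ is reachable from a plain state with the same $\mu$. By symmetry, assume $\#\mathit{left}\ge\#\mathit{right}$. Then $s$ has at least $\#\mathit{left}-\#\mathit{right}$ idle machines. Start with the running and left machines of $s$ running. Fork the latter, using as partners all right machines of $s$ and that many idle ones. Then crash the extra partners.

Hence all states with $\mu\le n/2$ are reachable, and on them $F=g(\mu)$ for some function $g$. Finish steps show that $g$ is strictly increasing.

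Let $h=\lfloor n/4\rfloor$ and take three disjoint blocks of $h$ machines. Make the first block left. In the second, make the first $a$ machines right, where $0\le a\le h$. In the third, let $z\in\{0,1\}^h$ indicate the right machines. All other machines are idle. On these states,
$$F=g\big(\max(h,\ a+\textstyle\sum_i z_i)\big).$$
As $a$ varies, the formulas of $F$ give at most $(h+1)M$ formulas in $z$.

Put $p=1/(2\kappa\log^{d-1}M)$ and $t=\lceil\log_2(4(h+1)M)\rceil$, and suppose that $ph\ge8t$. By (F3), a $p$-restriction leaves one of these formulas with degree at least $t$ with probability at most $1/4$. By Chernoff's bound, it leaves fewer than $t$ free variables with probability at most $e^{-ph/8}\le e^{-1}$. Choose a restriction that avoids both events, and fix further variables until exactly $t$ are free.

If $o$ variables are fixed to $1$, take $a=h+1-t-o$, which lies in $[1,h]$. The right machines now outnumber the left ones exactly when all free variables are $1$. Therefore
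$$F=g(h)+\big(g(h+1)-g(h)\big)\prod_{i\text{ free}}z_i .$$
This function has degree $t$, yet it is a linear combination of functions of smaller degree. The contradiction shows that $ph<8t$, that is, $n=O(\log^dM)$. ∎

## B Cycles, Linear Functions and Covers

A step remains a step if a constant is added to all coordinates of $x$ and $x'$, or if $x'$ is lowered. A *cycle* is a nonempty sequence of steps from some $(q,x)$ to itself.

**Claim 2.** *For any program $P$, the following are equivalent: $P$ does not terminate; $P$ has a cycle; some finite-domain trace of $\mathcal T(P)$ has infinitely many marked steps.*

*Proof.* By Dickson's lemma, an infinite run in $\mathbb N^r$ visits some $(q,x)$ and later $(q,x')$ with $x\le x'$. Lowering $x'$ gives a cycle. A cycle can be shifted into $\mathbb N^r$, and representing its values by initial segments of the domain gives a cycle of edge steps. Finally, the cardinalities along a trace with infinitely many edge steps form an infinite run. ∎

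Until Appendix E, all programs are fan-in free. Call a program *reducible* if some linear function conserves all its edges and reduces one. Numbering the strongly connected components in reverse topological order gives a linear function with only constant terms. We call it the *component function*. It conserves all edges and reduces those between components.

**Claim 3.** *If every strongly connected subprogram of $P$ with an edge is reducible, then $P$ has an LLRF.*

*Proof.* Use induction on the number of edges. If an edge joins two components, take the component function. Otherwise, take a function witnessing that some component is reducible, extended by zero. Delete the reduced edges, and put this function in front of an LLRF for the rest. ∎

An *invariant family of size $s$* assigns a set $S_q$ of $s$ counters to each location. For each edge from $q$ to $q'$, the map $\pi$ must be defined on $S_{q'}$ and map it bijectively onto $S_q$. The empty sets always form such a family.

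**Claim 4.** *Let $P$ be strongly connected, have an edge, and not be reducible. Let $S$ be an invariant family. Then every walk is a contiguous part of a nonempty closed walk $e_1\cdots e_l$, through locations $q_0,\dots,q_l=q_0$, with the following property. There are affine bijections $Y_k:\mathbb Z^{S_{q_0}}\to\mathbb Z^{S_{q_k}}$, with $Y_0=Y_l=\mathrm{id}$, such that for all $y$ the pair $(Y_{k-1}y,Y_ky)$ satisfies the constraints of $e_k$ on the counters in $S_{q_k}$.*

*Proof.* Form a graph whose vertices are the pairs $(q,\beta)$, where $\beta:\{1,\dots,s\}\to S_q$ is a bijection. An edge from $q$ to $q'$ gives an arc $(q,\pi\circ\beta')\to(q',\beta')$ for each $\beta'$. The *effect* of this arc is $\delta=(c_{\beta'(1)},\dots,c_{\beta'(s)})$.

The arcs over an edge match the vertices over its two ends bijectively. A closed walk of $P$ therefore permutes the vertices over its starting point, so every arc lies on a closed walk. Fix a connected component $C$. It is strongly connected, and every walk of $P$ lifts to it.

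By Farkas' lemma, one of the following has a rational solution, and hence an integer one.

- (i) A circulation $\phi$ on $C$, positive on every arc, with $\sum_a\phi_a\delta_a\ge0$.
- (ii) A vector $w\ge0$ and vertex values $b$ with $w\cdot\delta_a+b(\mathrm{head}\,a)\le b(\mathrm{tail}\,a)$ for all arcs $a$ of $C$, strictly for at least one.

In case (ii), shift $b$ to be nonnegative and put
$$L_q(x)=\sum_{(q,\beta)\in C}\Big(b(q,\beta)+\sum_jw_jx_{\beta(j)}\Big).$$
Summing the inequalities of the arcs over each edge shows that $L$ conserves all edges and reduces one. This is excluded, so (i) holds.

Lift the given walk to $C$ and extend it to a closed walk. Subtract its arc counts from a large multiple of $\phi$. The result is a positive circulation, which has an Euler tour starting at the same vertex. Appending this tour gives a closed walk $(q_k,\beta_k)_{0\le k\le l}$ whose effects satisfy $\delta_1+\dots+\delta_l\ge0$.

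For $k<l$, let coordinate $\beta_k(j)$ of $Y_ky$ be $y_{\beta_0(j)}+(\delta_1+\dots+\delta_k)_j$, and let $Y_l=\mathrm{id}$. The constraints hold with equality for $k<l$. They hold for $k=l$ because the total effect is nonnegative. ∎

A *cover* of $P$ is a program that has a nonempty set of copies of each location of $P$. Each of its edges is a copy of an edge of $P$, with the same constraints, between copies of its ends. We require the following.

> (C) For every edge $e$ from $q$ to $q'$, every copy of $q'$ is entered by a copy of $e$.

The *width* of a cover is the largest number of copies of a location. A cover of a terminating program terminates. A cover of a cover is a cover, whose width is at most the product of the two widths.

**Claim 5.** *If a cover of $P$ has an LLRF, then $\mathcal T(P)$ has a ranking as in Theorem 4(3). If $P$ itself has an LLRF, then $\mathcal T(P)$ has a ranking as in Theorem 3(1).*

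*Proof.* Let $a$ range over an enumerated sort, and let $q[a]$ list the copies of $q$, possibly with repetitions. Fix a component $L$ of the LLRF. For a state at location $q$, define
$$H(y,a)=\sum_iw_{q[a],i}\,[y\in A_i]+b_{q[a]}\,[y=\mathsf{bot}].$$
This is bounded by a constant $H_{\max}$. Let $u$ range over an enumerated sort $\{1,\dots,W\}$ with $W\ge H_{\max}$. The condition $H(y,a)\ge u$ is a quantifier-free formula $\gamma(y,u,a)$. For fixed $a$, it defines a set $\Gamma$ of exactly $L_{q[a]}(|A_1|,\dots,|A_r|)$ pairs $(y,u)$.

Compare an old state and value $a$ with a new state and value $a'$, in one of two situations.

- The step is an exchange and $a'=a$. Here we put $\pi=\mathrm{id}$.
- The step follows an edge that has a copy from $q[a]$ to $q'[a']$ conserved by $L$.

Only boundedly many elements $y$ equal $\mathsf{bot}$ or lie in some $A_i'\setminus A_{\pi(i)}$. For all other $y$, (1) gives $H'(y,a')\le H(y,a)$. So $|\Gamma'\setminus\Gamma|\le k$ for a constant $k$ that does not depend on $W$.

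Since $|\Gamma'|\le|\Gamma|$, we can pair the members of $\Gamma'\setminus\Gamma$ with distinct members of $\Gamma\setminus\Gamma'$. Taking $W\ge2k$ leaves room to pad these transpositions to exactly $k$ with trivial ones. Their product $\sigma$ satisfies $\sigma(\Gamma')\subseteq\Gamma$, and the inclusion is strict if $L$ reduces the copied edge. Hence $\mathrm{DomPerm}(\mathrm{Bin}(\gamma),(y,u),k)$ is conserved, and in the latter case it is reduced.

Combine these rankings by Lex, in the order of the LLRF, and apply DomMax over $a$. For an exchange step, choose $a=a'$. For an edge step, (C) supplies a suitable $a$ for each $a'$. If the cover is $P$ itself, omit $a$ and DomMax. ∎

## C Proof of Theorem 3

Claim 5 shows that 3 implies 1, and 1 trivially implies 2. The next two claims show that 2 implies 3.

**Claim 6.** *Suppose that an extended ranking ranks $\mathcal T(P)$. Then there is $t$ such that, for every $m$, there are real polynomials $G^m_q$ of degree below $t$ with $G^m_{q'}(x')<G^m_q(x)$ for every step with $x,x'\in\{-m,\dots,m\}^r$.*

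*Proof.* Take $F_n$ from Theorem 1. Let $s,s'$ be states on the same ordered domain whose locations and cardinalities form a step of $P$. From $s$, an edge step reaches a state with the location and cardinalities of $s'$: choose each constrained $A_i'$ as a subset or superset of $A_{\pi(i)}$ of the required size. Exchange steps then reach $s'$. Hence $F_n(s')<F_n(s)$.

Let $h=\lfloor n/2\rfloor$, and take disjoint sets $X,X'$ of $h$ elements each. Let $A_i$ consist of an arbitrary subset of $X$, described by a block of $h$ bits, together with the first $a_i$ elements of $X'$. As the location and $a\in\{0,\dots,h\}^r$ vary, the formulas of $F_n$ give polynomially many formulas in these $rh$ bits.

Apply an $n^{-1/2}$-restriction. By (F3), for large $n$ each formula has degree at least $t$ with probability at most $n^{-t/3}$. Fix $t$, independently of $m$, so that the union bound tends to $0$. Given $m$, take $n$ large. Then some restriction makes all degrees smaller than $t$ and leaves at least $2m$ free bits in each block.

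Fix further bits so that exactly $2m$ are free in each block. If $o_i$ bits of block $i$ are fixed to $1$, choose $a_i=h-o_i$. Let $G^m_q(x)$ be the average of $F_n$ at location $q$ over the assignments that set $m+x_i$ free bits in block $i$, for each $i$. A multilinear monomial with $d_i$ variables from block $i$ has average
$$\prod_i\binom{m+x_i}{d_i}\Big/\binom{2m}{d_i},$$
so $G^m_q$ is a polynomial of degree below $t$.

Every state in this average has $|A_i|=h+m+x_i$. Steps are invariant under adding $h+m$ to all counters, so the first paragraph gives the required inequality. ∎

**Claim 7.** *If polynomials as in Claim 6 exist, then $P$ has an LLRF.*

*Proof.* Suppose not. By Claim 3, we may replace $P$ by a strongly connected subprogram that has an edge and is not reducible. Let $S$ be an invariant family of maximum size. We construct a larger one.

Apply Claim 4 to a walk through all edges, and read indices modulo $l$. At location $q$, write $x=(y,z)$, where $y$ holds the counters in $S_q$. Put
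$$D^m_q(y,z)=G^m_q(y,z)-G^m_q(y,0),$$
and let $N_m$ be the largest absolute value of a coefficient of any $D^m_q$.

Given $y\in\mathbb Z^{S_{q_0}}$, call $(z,z')$ *allowed at $k$* if $e_k$ permits the step from $(Y_{k-1}y,z)$ to $(Y_ky,z')$. By Claim 4, this only imposes upper bounds on coordinates of $z'$. So for every $z$, all sufficiently negative $z'$ are allowed. For each allowed pair and all large $m$,
$$D^m_{q_k}(Y_ky,z')-D^m_{q_{k-1}}(Y_{k-1}y,z)<\theta^m_k,\qquad\sum_{k=1}^l\theta^m_k=0,\tag{2}$$
where $\theta^m_k=G^m_{q_{k-1}}(Y_{k-1}y,0)-G^m_{q_k}(Y_ky,0)$.

*Passing to a limit.* Take $y=0$ and one allowed pair for each $k$. Then (2) shows that $N_m>0$ for all large $m$. The degrees are bounded, so along a subsequence each $D^m_q/N_m$ converges coefficientwise to a polynomial $R_q$. These polynomials are not all zero, and they vanish at $z=0$. Let $U_q$ be the set of counters outside $S_q$ that occur in $R_q$. Then some $U_q$ is nonempty.

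Now choose $y$ so that, for every $k$, all variables in $U_{q_k}$ still occur in
$$Q_k(z)=R_{q_k}(Y_ky,z).$$
This is possible because the $Y_k$ are affine bijections, so $y$ need only avoid the zeros of finitely many nonzero polynomials.

For this $y$, applying (2) to one allowed pair for each $k$ shows that the ratios $\theta^m_k/N_m$ are bounded below. They sum to zero, so they are also bounded above, say by $K$. In the limit,
$$Q_k(z')\le Q_{k-1}(z)+K\quad\text{for every pair allowed at }k.\tag{3}$$

*The edges permute the sets $U_q$.* Let $j\in U_{q_{k-1}}$. For some $b$, the pair $(0,z)$ is allowed at $k-1$ whenever all coordinates of $z$ are at most $b$. By (3), $Q_{k-1}$ is bounded above on these integer points.

Fix integer values at most $b$ for the coordinates other than $j$, so that $Q_{k-1}$ remains nonconstant in $z_j$. This is possible because a nonzero polynomial does not vanish on a product of infinite sets. Being nonconstant and bounded above, the resulting polynomial tends to $-\infty$ as $z_j\to-\infty$.

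Let $\pi_k$ be the map of $e_k$, and suppose that $j\notin\pi_k(U_{q_k})$. Then, as $z_j$ decreases, we can choose allowed vectors $z'$ whose coordinates in $U_{q_k}$ stay fixed. The left side of (3) is constant and the right side tends to $-\infty$, a contradiction.

Thus $U_{q_{k-1}}\subseteq\pi_k(U_{q_k})$ for every $k$. Going around the closed walk shows that all these sets have the same size, which is positive. So $\pi_k$ is defined on $U_{q_k}$ and maps it bijectively onto $U_{q_{k-1}}$. The walk uses every edge, so the sets $S_q\cup U_q$ form a larger invariant family. This contradicts the choice of $S$. ∎

## D Proof of Theorem 4

**Claim 8.** *If $P$ terminates and has an invariant family $S$ of size $s$, then some cover of $P$ of width at most $(r-s)!$ has an LLRF.*

*Proof.* Use induction on $r-s$ and, for fixed $s$, on the total number of locations and edges. A program without edges is its own cover.

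We use one observation. Suppose that $L$ conserves all edges of $P$, and that $P'$ results from deleting edges that $L$ reduces. Then a cover of $P'$ with an LLRF gives one of $P$ of the same width. To obtain it, add all copies of the deleted edges and put $L$ in front of the LLRF.

If $P$ is not strongly connected, apply the induction hypothesis to each component. Take the disjoint union of the covers, padding their LLRFs with zeros, and apply the observation to the component function. If $P$ is reducible, delete a reduced edge and apply the induction hypothesis and the observation.

It remains to treat a strongly connected $P$ that is not reducible. For a walk $u=e_1\cdots e_l$, let $\pi_u=\pi_1\circ\dots\circ\pi_l$. This partial map sends counters at the end of $u$ to the counters at its start that bound them. Let $\rho$ be the least size of $\operatorname{im}\pi_u$ over all walks. Extending a walk at either end cannot increase this size. If $u$ starts at $q$, then $\operatorname{im}\pi_u\supseteq S_q$, so $\rho\ge s$.

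*The case $\rho=s$ is impossible.* Apply Claim 4 to a walk that attains $\rho$. The resulting closed walk $v$ has $\operatorname{im}\pi_v=S_{q_0}$. Start with the counters in $S_{q_0}$ at $0$ and the others at $-Z$. Along $v$, let the counters in $S$ follow $Y_k0$. Give every other counter its largest permitted value, or $0$ if it is unconstrained.

The final value of counter $i$ can depend on $Z$ only if $\pi_v(i)$ is defined and lies outside $S_{q_0}$. There is no such $i$. So for large $Z$, we can lower the final values outside $S_{q_0}$ to $-Z$. This gives a cycle, contrary to Claim 2.

*The case $\rho>s$.* Let the copies of $q$ be the pairs $(q,T)$, where $T=\operatorname{im}\pi_u$ for a walk $u$ starting at $q$, and $|T|=\rho$. By strong connectivity, each location has a copy. Since $T\supseteq S_q$, it has at most $\binom{r-s}{\rho-s}$ copies.

Consider an edge $e$ from $q$ to $q'$ and a copy $(q',T')$ with $T'=\operatorname{im}\pi_u$. The set $T=\pi_e(T')=\operatorname{im}\pi_{eu}$ has at least $\rho$ elements. Hence $\pi_e$ is defined on $T'$ and maps it bijectively onto $T$. Add a copy of $e$ from $(q,T)$ to $(q',T')$.

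This defines a terminating cover in which the sets $T$ form an invariant family of size $\rho$. By induction, it has a cover of width at most $(r-\rho)!$ with an LLRF. The total width is at most $\binom{r-s}{\rho-s}(r-\rho)!\le(r-s)!$. ∎

*Proof of Theorem 4.* Suppose that $P$ terminates. Claim 8, applied to the empty family, gives a cover of width at most $r!$ with an LLRF. Claim 5 then gives statement 3.

For statement 2, let $f(q,x)$ be the maximum of the LLRF's tuples over the copies of $q$. Given a step to $(q',x')$, take a copy of $q'$ that attains $f(q',x')$. By (C), the step lifts to one that enters this copy. So some copy of $q$ has a strictly larger tuple at $x$, and $f$ decreases.

Conversely, statement 2 implies termination because $f$ maps $\mathbb N^r$ into the well-ordered set $\mathbb N^\nu$. Statement 3 implies termination by soundness and Claim 2. ∎

## E Proof of Theorem 5

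Call a nondeterministic finite automaton with integer transition weights *positive* if every nonempty word has an accepting run of total weight at least $0$. Positivity is undecidable ([16]; see [10, Theorem 1]). Its failure is witnessed by a word, so the positive automata are not recursively enumerable.

Given an automaton, construct a program with locations $0,1,2$. It has a counter $x_p$ for each automaton state $p$, and two more counters $z$ and $u$. Its edges are as follows.

- An edge $0\to1$ has $x_p'\le z$ for every initial state $p$.
- For each letter, there are edges $1\to2$ and $2\to2$. They have $x_{p'}'\le x_p-w$ for every transition from $p$ to $p'$ on that letter with weight $w$. The edges $2\to2$ also have $u'\le u-1$.
- An edge $2\to0$ has $z'\le x_p-1$ for every final state $p$.

Because of $u$, every cycle visits location $0$. Between consecutive visits, the program reads a nonempty word. An accepting run of nonnegative weight on that word forces $z$ to decrease. So a positive automaton gives a program without cycles.

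Conversely, suppose that all accepting runs on some nonempty word $v$ have negative weight. Start at location $0$ with all counters zero. Set $x_p=0$ for initial states $p$ and $x_p=Z$ for the others. Read $v$, giving each $x_p$ its largest permitted value, or $Z$ if it is unconstrained, and letting $u$ count down. For large $Z$, every final state $p$ ends with $x_p\ge1$. The last edge can then reset all counters to zero, which closes a cycle.

By Claim 2, the program terminates exactly when the automaton is positive. Hence the terminating programs are not recursively enumerable.

All states of $\mathcal T(P)$ are initial. After expanding locations and enumerated sorts, the statement that a given pair of formulas ranks $\mathcal T(P)$ says that a first-order sentence holds in all finite linear orders with unary predicates. This is decidable [8]. So the programs $P$ for which some member of $\mathcal L$ ranks $\mathcal T(P)$ form a recursively enumerable set. By soundness and Claim 2, all of them terminate. Some terminating program is therefore missing from this set. ∎
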